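\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\def\0{{\bf 0}}\def\b{{\bf b}}\def\d{{\bf d}}\def\e{{\bf e}}\def\g{{\bf g}}
\def\k{{\bf k}}\def\r{{\bf r}}\def\s{{\bf s}}\def\v{{\bf v}}\def\w{{\bf w}}
\def\x{{\bf x}}\def\y{{\bf y}}\def\H{{\bf H}}\def\I{{\bf I}}\def\S{{\bf S}}
\def\W{{\bf W}}\def\R{\mathbb{R}}\def\T{{\rm T}}\def\N{\mathcal{N}}
\def\eps{\epsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Sharp iteration bounds for arc-search interior-point algorithms with nonlinear constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines what a primal-dual interior-point algorithm gains by searching along an arc when the constraints are nonlinear. We work in the standard framework, where progress is measured by the norm of the KKT residual. On convex quadratically constrained problems, the worst-case number of iterations needed to reduce this norm to $\eps$ is $\Theta(\eps^{-1})$ for line search, $\Theta(\eps^{-1/2})$ for search along an ellipse, and $\Theta(\eps^{-1/4})$ for the ellipse with Yang's warm restart. With the restart, an arc of order $q$ needs $\Theta(\eps^{-1/(2q)})$ iterations. Adapting the centering parameter improves this to $O(\eps^{-1/(2q+2)})$, which is optimal among all methods that use $q$ directions per iteration and keep the residual bounded along their path. Arcs of logarithmic order give a polynomial algorithm with one matrix decomposition per iteration. The upper bounds extend, without third derivatives, to smooth problems whose Lagrangian has a uniformly positive definite Hessian. For convex quartic problems, no choice of the order makes such path-following polynomial.
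\end{abstract}

\section{Introduction}

The primal-dual interior-point method of El-Bakry, Tapia, Tsuchiya, and Zhang \cite{ettz96} applies Newton's method to the perturbed KKT conditions of a nonlinear problem and uses the KKT residual as its merit function. Yamashita, Iida, and Yang \cite{yiy22} replaced its search line by an ellipse. They observed fewer iterations, most clearly on quadratically constrained quadratic programs (QCQPs). Yang \cite{yang24} added a warm restart of the slack variables and removed the third derivatives from the construction of the ellipse. These papers prove convergence, but none of them bounds the number of iterations explicitly in terms of the accuracy. The case for the arc and for the restart therefore rests on geometric intuition and on experiments.

Existing complexity theory does not settle the matter. Higher-order and arc-search methods have polynomial bounds for linear and semidefinite programs \cite{mar90,hy96,yang13,yy26}, but so does line search. Convex QCQPs are solved in polynomial time by self-concordant barrier methods \cite{nn94}, and regularized barrier methods solve smooth convex problems in about $\eps^{-2/3}$ iterations \cite{hy18,hh26}. These methods do not use the residual as a merit function. The lower bounds in \cite{ty96,abgj18,adlnv22} concern the dependence on the size of a linear program, and the failure described in \cite{wb00} is caused by a nonconvex constraint. We know of no earlier proof that an arc changes the exponent of $1/\eps$.

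In this paper, we find these exponents. An arc of order $q$ costs one matrix decomposition and $q$ back substitutions. The worst-case iteration counts on convex QCQPs are as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
 & line & order two & order $q$\\ \hline
no restart & $\Theta(\eps^{-1})$ & $\Theta(\eps^{-1/2})$ & $\Theta(\eps^{-1/q})$\\
warm restart & $\Theta(\eps^{-1/2})$ & $\Theta(\eps^{-1/4})$ & $\Theta(\eps^{-1/(2q)})$\\
warm restart, adaptive centering & $\Theta(\eps^{-1/4})$ & $\Theta(\eps^{-1/6})$ & $\Theta(\eps^{-1/(2q+2)})$\\ \hline
\end{tabular}
\end{center}
In the first two rows, order two includes the ellipse. The last row uses polynomial arcs and a central starting point. In more detail, we prove the following.
\begin{itemize}
\item[(a)] The ellipse and the restart each halve the exponent (Theorems \ref{upper} and \ref{lower}). This also happens on one fixed problem in two variables (Theorem \ref{fixed}).
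\item[(b)] The lower bound in the last row holds for \emph{any} $q$ directions per iteration and any curve in their span (Theorem \ref{directions}). Thus a second-order arc beats every straight line, and the method of \cite{ettz96} is not polynomial on convex QCQPs.
\item[(c)] Order $\log(1/\eps)$ makes the framework polynomial (Corollary \ref{poly}), and nearly this order is necessary.
\item[(d)] The upper bounds hold for general smooth data when the Hessian of the Lagrangian is uniformly positive definite. No third derivatives are used at any order. Neither strict complementarity nor independence of the active gradients is assumed.
\item[(e)] Convexity alone is not enough. On convex quartic problems, the number of arcs times their degree can be a power of $1/\eps$ (Theorem \ref{quartic}).
\end{itemize}
All lower bounds concern algorithms that keep the KKT residual under control. This is why they do not conflict with \cite{nn94}.

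Section \ref{sec:problem} states the problem and Section \ref{sec:algo} the algorithm. Section \ref{sec:conv} proves the upper bounds, Section \ref{sec:hard} proves the lower bounds, and Section \ref{sec:concl} concludes.

\section{Problem description}\label{sec:problem}

Vectors and matrices are written in bold, $\W$ and $\S$ are the diagonal matrices of $\w$ and $\s$, $\e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. We consider
\begin{equation}\label{NP}
\min\ f(\x)\quad\text{s.t.}\quad \g(\x)\ge\0,
\end{equation}
where $f:\R^n\to\R$ and $\g:\R^n\to\R^p$. Affine equality constraints can be eliminated, and nonlinear ones are not treated. The problem is a \emph{convex QCQP} if $f$ and all $-g_i$ are convex quadratics.

The two multiplier vectors for the inequalities in \cite{yiy22,yang24} stay equal, so we keep only one. For $\v=(\x,\w,\s)$, the KKT residual and its Jacobian are
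\[
\k(\v)=\begin{bmatrix}\k_d\\ \k_p\\ \k_c\end{bmatrix}
=\begin{bmatrix}\nabla f(\x)-\nabla\g(\x)\w\\ \g(\x)-\s\\ \W\s\end{bmatrix},\qquad
\k'(\v)=\begin{bmatrix}\H&-\nabla\g&\0\\ \nabla\g^{\T}&\0&-\I\\ \0&\S&\W\end{bmatrix},
\]
where $\H_i=-\nabla^2g_i(\x)$ and $\H=\nabla^2f(\x)+\sum_iw_i\H_i$. We seek $\v$ with $(\w,\s)>\0$ and $\|\k(\v)\|\le\eps$. (The merit function of \cite{yang24} is $\|\k\|^2$.) Let $\mu=\w^{\T}\s/p$ and $\bar\e=(\0,\0,\e)$, and note that $\|\mu\bar\e\|\le\|\k(\v)\|$. A point is \emph{central} if $(\w,\s)>\0$ and $\k(\v)=\mu\bar\e$.

For $\d=(\Delta\x,\Delta\w,\Delta\s)$ and $\d'=(\Delta\x',\Delta\w',\Delta\s')$, define the bilinear map
\[
\b(\d,\d')=\Big(\sum_i\Delta w_i\H_i\Delta\x',\ \
\big(-\tfrac12\Delta\x^{\T}\H_i\Delta\x'\big)_{i\le p},\ \
\big(\Delta w_i\Delta s_i'\big)_{i\le p}\Big).
\]
If the data are quadratic, then
\begin{equation}\label{exact}
\k(\v+\d)=\k(\v)+\k'(\v)\d+\b(\d,\d).
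\end{equation}

\section{The arc-search interior-point algorithm}\label{sec:algo}

Given $\v$ and a centering parameter $\sigma\ge0$, we solve
\begin{equation}\label{dirs}
\k'(\v)\d_1=\sigma\mu\bar\e-\k(\v),\qquad
\k'(\v)\d_j=-\sum_{i=1}^{j-1}\b(\d_i,\d_{j-i}),\quad j=2,\dots,q.
\end{equation}
These systems share one matrix and involve only gradients and Hessians. For quadratic data, the $\d_j$ are the Taylor coefficients in $\tau$ of the curve through $\v$ on which the residual equals $(1-\tau)\k(\v)+\tau\sigma\mu\bar\e$. The \emph{Taylor arc of order $q$} is $\v+\d(\tau)$ with
\begin{equation}\label{taylor}
\d(\tau)=\tau\d_1+\dots+\tau^q\d_q,\qquad 0\le\tau\le1.
\end{equation}
For $q=1$ this is the line of \cite{ettz96}. Power series arcs for linear programming go back at least to \cite{mar90}.

The ellipse of \cite[Algorithm 3.3]{yang24} is $\v-\dot\v\sin\alpha+\ddot\v(1-\cos\alpha)$ with $\dot\v=-\d_1$, $\ddot\v=2\d_2$, and $\alpha\in[0,\pi/2]$. On QCQPs it is also the ellipse of \cite{yiy22}. With $\tau=\sin\alpha$ and $\chi=2(1-\cos\alpha)$, it is $\v+\d(\tau)$, where
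\begin{equation}\label{ellipse}
\d(\tau)=\tau\d_1+\chi\d_2,\qquad \chi=\tau^2+\chi^2/4,\qquad \tau^2\le\chi\le2\tau^2.
\end{equation}
An \emph{arc of order $q$} means (\ref{taylor}) or, if $q=2$, either (\ref{taylor}) or (\ref{ellipse}).

An index $\nu$ records whether the warm restart is used. If $\nu=1$, the trial point is $\v(\tau)=\v+\d(\tau)$. If $\nu=2$, the slack of this point is then replaced by $\g(\x(\tau))$, and all iterates have $\k_p=\0$. In both cases the \emph{error} of the step is
\begin{equation}\label{error}
\r(\tau)=(\r_d,\r_p,\r_c)=\k(\v(\tau))-(1-\tau)\k(\v)-\tau\sigma\mu\bar\e .
\end{equation}
The restart changes the error by the rule
\begin{equation}\label{restart}
(\r_d,\r_p,\r_c)\ \longmapsto\ (\r_d,\ \0,\ \r_c+\W(\tau)\r_p).
\end{equation}
Write $\b_{ij}=\b(\d_i,\d_j)$. Substituting (\ref{dirs}) into (\ref{exact}) shows that, for quadratic data, the error before the restart is
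\begin{equation}\label{model}
\r^0(\tau)=\begin{cases}
\displaystyle\sum_{i,j\le q,\ i+j>q}\tau^{i+j}\,\b_{ij}&\text{for (\ref{taylor})},\\[3ex]
-\frac14\chi^2\,\b_{11}+\tau\chi(\b_{12}+\b_{21})+\chi^2\,\b_{22}&\text{for (\ref{ellipse})}.
\end{cases}
\end{equation}

We use a wide neighborhood of the type in \cite{ettz96}. For $\gamma\in(0,\frac12]$ and $\beta_1,\beta_2>0$, let $\N$ be the set of $\v$ such that
\[
(\w,\s)>\0,\quad \W\s\ge\gamma\mu\e,\quad \|\k_d\|\le\beta_1\mu,\quad
\|\k_p\|\le\beta_2\mu,\quad \|\k(\v)\|\le2\|\k(\v^0)\|,
\]
and in addition $\k_p=\0$ if $\nu=2$. Every $\v^0$ with $\s^0=\g(\x^0)>\0$ and $\w^0>\0$ lies in $\N$ for suitable $\gamma$ and $\beta_1$.

\begin{algorithm}[Arc-search of order $q$]\label{algo}
Choose $\eps\in(0,1)$, $\sigma\in(0,\frac12]$, $\nu\in\{1,2\}$, and $\v^0\in\N$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item If $\|\k(\v^k)\|\le\eps$, stop.
\item Decompose $\k'(\v^k)$ and solve (\ref{dirs}).
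\item Call $\tau$ \emph{acceptable} if $\v^k(\tau)\in\N$ and $\|\k(\v^k(\tau))\|\le(1-\tau/4)\|\k(\v^k)\|$. Let $\tau_k$ be the largest acceptable number in $\{1,\frac12,\frac14,\dots\}$.
\item Set $\v^{k+1}=\v^k(\tau_k)$.
\end{enumerate}
\end{algorithm}

\section{Convergence analysis}\label{sec:conv}

We suppose that $\|\k(\v^0)\|>\eps$ and that the following hold for some $R\ge1$.

\medskip\noindent{\bf Assumptions}
\begin{itemize}
\item[(A1)] $\|\v\|\le R$ on $\N$. On the ball $\|\x\|\le R+1$, the Hessians of $f$ and of each $g_i$ have norm at most $R$ and Lipschitz constant $R$.
\item[(A2)] Either (a) the problem is a convex QCQP and $\nabla^2f+\sum_i\H_i\succeq\I/R$, or (b) $\H\succeq\I/R$ on $\N$.
\end{itemize}

\begin{remark}\label{slater}
The matrix inequality in (a) holds as soon as one constraint is a ball. Case (b) is a uniform version of the sufficiency assumption of \cite{yang24}. It covers every strongly convex $f$ with concave $\g$.

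For convex problems, the boundedness of $\N$ follows from Slater's condition. Suppose that $\g(\x^0)\ge\omega\e$ with $\omega>0$, that $\{\x:\g(\x)\ge-\omega\e/2\}$ is bounded, and that $\beta_2\le\omega/(4\|\k(\v^0)\|)$. Then $\|\k_p\|\le\omega/2$ on $\N$, which bounds $\x$ and $\s$. The gradient inequality for the convex function $f-\w^{\T}\g$ gives
\[
\tfrac{\omega}{2}\|\w\|_1\le f(\x^0)-f(\x)+p\mu+\|\k_d\|\,\|\x-\x^0\|,
\]
which bounds $\w$.
\end{remark}

In this section, $K\ge1$ denotes a number that may change from line to line. It is bounded by a fixed polynomial in $R$, $p$, $1/\gamma$, $\beta_1^{\pm1}$, $\beta_2^{\pm1}$, and, in statements about Algorithm \ref{algo}, $1/\sigma$. It does not depend on $n$, $q$, or $\eps$.

The idea is to estimate the arc in scaled norms, where the problem is uniformly well conditioned, and then to return to the Euclidean norm. The exponents come from this last step. For $\v\in\N$, a direction $\d$, and any vector $\r=(\r_d,\r_p,\r_c)$, put
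\begin{align*}
X&=\frac{\H^{1/2}\Delta\x}{\sqrt\mu},& A_i&=\frac{s_i\Delta w_i}{\sqrt{w_is_i\mu}},& B_i&=\frac{w_i\Delta s_i}{\sqrt{w_is_i\mu}},& \|\d\|_{\v}&=\|(X,A,B)\|,\\
D&=\frac{\H^{-1/2}\r_d}{\sqrt\mu},& P_i&=\frac{w_ir_{p,i}}{\sqrt{w_is_i\mu}},& E_i&=\frac{r_{c,i}}{\sqrt{w_is_i\mu}},& |\r|_{\v}&=\|(D,P,E)\|.
\end{align*}

\begin{lemma}\label{norms}
Assume (A1) and (A2). There is $\Gamma\in[\gamma^{-1/2},K]$ such that the following hold for every $\v\in\N$.
\begin{itemize}
\item[(i)] $|\r|_{\v}\le K\|\r\|/\mu$, and
\[
\|\r_p\|\le K|\r|_{\v},\qquad \|\r_d\|\le K\sqrt\mu\,|\r|_{\v},\qquad \|\W\r_p\|+\|\r_c\|\le K\mu\,|\r|_{\v}.
\]
\item[(ii)] $\k'(\v)$ is invertible and $\|\k'(\v)^{-1}\r\|_{\v}\le3|\r|_{\v}$.
\item[(iii)] $|\b(\d,\d')|_{\v}\le\Gamma\|\d\|_{\v}\|\d'\|_{\v}$.
\end{itemize}
\end{lemma}

\begin{proof}
On $\N$ we have $\gamma\mu\le w_is_i\le p\mu$, $\gamma\mu/R\le w_i,s_i\le R$, and $\mu\le R^2$. In both cases of (A2) it follows that $(\mu/K)\I\preceq\H\preceq K\I$. Inserting these bounds into the definitions gives (i).

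Let $\k'(\v)\d=\r$. The third block row reads $A+B=E$. Multiplying the first by $\Delta\x^{\T}/\mu$ and using the second gives $\|X\|^2-A^{\T}(B+P)=X^{\T}D$. Hence
\[
\|X\|^2+\|A\|^2=X^{\T}D+A^{\T}(E+P).
\]
Therefore $\|(X,A)\|\le\sqrt2|\r|_{\v}$ and $\|B\|\le(1+\sqrt2)|\r|_{\v}$. This proves (ii), using only $\H\succ\0$ and $(\w,\s)>\0$.

For all $\y,\y'\in\R^n$,
\[
\sum_iw_i|\y^{\T}\H_i\y'|\le\Gamma_0\|\H^{1/2}\y\|\,\|\H^{1/2}\y'\|.
\]
Here $\Gamma_0=1$ in case (a), by the Cauchy--Schwarz inequality, and $\Gamma_0=pR^3$ in case (b). Let $\Gamma=\Gamma_0/\sqrt\gamma$. Since $|\Delta w_i|/w_i\le|A_i|/\sqrt\gamma$, the three scaled blocks of $\b(\d,\d')$ have norms at most $\Gamma\|A\|\|X'\|$, $\Gamma\|X\|\|X'\|$, and $\Gamma\|A\|\|B'\|$. Adding their squares gives (iii).
\end{proof}

The next lemma bounds the error uniformly in $q$. The use of Catalan numbers is taken from the linear case \cite{mar90}.

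\begin{lemma}\label{errorBound}
Assume (A1) and (A2), and let $\v\in\N$. Let $\lambda=|\k(\v)-\sigma\mu\bar\e|_{\v}$, replaced by $\max\{\lambda,1\}$ for the ellipse. If $z:=36\Gamma R^2\lambda\tau\le\frac12$, then $\w/2\le\w(\tau)\le2\w$ and
\[
|\r(\tau)|_{\v}\le Kz^2,\qquad
\|\r(\tau)\|\le K\big(\mu^{1-1/\nu}z^{q+1}+\mu z^2\big).
\]
\end{lemma}

\begin{proof}
Let $a_1=1$ and $a_j=\sum_{i<j}a_ia_{j-i}$. These are the Catalan numbers, and $a_j\le4^{j-1}$. Induction in (\ref{dirs}), using Lemma \ref{norms}, gives
\[
\|\d_j\|_{\v}\le\frac{a_j(9\Gamma\lambda)^j}{3\Gamma},\qquad
\sum_{i,j\le q,\ i+j=m}|\b_{ij}|_{\v}\le\frac{a_m(9\Gamma\lambda)^m}{9\Gamma}.
\]
Put $z_0=z/R^2$. Then $\tau^j\|\d_j\|_{\v}\le z_0^j/(12\Gamma)$, so both kinds of arc satisfy $\|\d(\tau)\|_{\v}\le z_0/(6\Gamma)$. This gives the bounds on $\w(\tau)$.

For the Taylor arc, (\ref{model}) gives $|\r^0|_{\v}\le\frac1{36}\sum_{m>q}z^m\le z^{q+1}$. For the ellipse, the first term of (\ref{model}) is at most $9\Gamma\lambda^2\tau^4\le z^3/3$, because $\lambda\ge1$. The other two are at most $z^3/36$ and $z^4/36$. Thus $|\r^0|_{\v}\le z^{q+1}$ in both cases.

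Before the restart, the error is $\r^0+\r^1$, where $\r^1$ is the difference of the two sides of (\ref{exact}) at $\d=\d(\tau)$. In case (a), $\r^1=\0$. In case (b), $\|\Delta\x\|^2\le R\mu\|\d(\tau)\|_{\v}^2\le\min\{1,\mu z^2\}$. The Lipschitz continuity of the Hessians and $\w(\tau)\le2\w$ then give $\|\r^1\|\le K\|\Delta\x\|^2\le K\mu z^2$.

Both claims now follow from Lemma \ref{norms}(i). Without the restart, the bound on $\|\r^0\|$ is $Kz^{q+1}$ and comes from $\r^0_p$. The restart (\ref{restart}) replaces this block by $\W(\tau)\r^0_p$, whose norm is at most $K\mu z^{q+1}$. The bound is then $K\sqrt\mu z^{q+1}$ and comes from $\r_d^0$.
\end{proof}

\begin{lemma}\label{accept}
Let $\v\in\N$, $\sigma\in(0,\frac12]$, and $c_0=\sigma\min\{\frac14,\frac{\beta_1}{1+\beta_1},\frac{\beta_2}{1+\beta_2}\}$. If $\w(\tau)>\0$ and $\|\r(\tau)\|\le c_0\tau\mu$, then $\tau$ is acceptable.
\end{lemma}

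\begin{proof}
By (\ref{error}), $|\mu(\tau)-(1-\tau+\sigma\tau)\mu|\le\|\r\|$. Therefore
\begin{align*}
w_i(\tau)s_i(\tau)-\gamma\mu(\tau)&\ge(1-\gamma)\sigma\tau\mu-(1+\gamma)\|\r\|\ge0,\\
\beta_1\mu(\tau)-\|\k_d(\v(\tau))\|&\ge\beta_1\sigma\tau\mu-(1+\beta_1)\|\r\|\ge0,
\end{align*}
and likewise for $\k_p$. Since $\mu(\tau)>0$, we also get $\s(\tau)>\0$. Finally,
\[
\|\k(\v(\tau))\|\le(1-\tau+\sigma\tau+c_0\tau)\|\k(\v)\|\le(1-\tau/4)\|\k(\v)\|.\qedhere
\]
\end{proof}

We can now prove the main upper bound.

\begin{theorem}\label{upper}
Assume (A1) and (A2). For every $q\ge1$ and $\nu\in\{1,2\}$, Algorithm \ref{algo} stops after at most
\[
K\Big(\log\frac{2\|\k(\v^0)\|}{\eps}+q\,\eps^{-1/(\nu q)}\Big)
\]
iterations.
\end{theorem}

\begin{proof}
On $\N$ we have $\|\k(\v)\|\le(p+\beta_1+\beta_2)\mu$, so $\lambda\le K$ by Lemma \ref{norms}(i). For $\tau\le1/K$, Lemma \ref{errorBound} gives
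\[
\|\r(\tau)\|\le K\tau\mu\,\big(\mu^{-1/\nu}(K\tau)^q+\tau\big).
\]
Take $K_1=2K^2/c_0$. If $\tau\le\min\{1,\mu\}^{1/(\nu q)}/K_1$, each term in the parentheses is at most $K/K_1$, and $\tau$ is acceptable by Lemma \ref{accept}. Hence
\[
\tau_k\ge\min\{1,\|\k(\v^k)\|\}^{1/(\nu q)}/K .
\]
By Step 3, at most $K(1+(2^j\eps)^{-1/(\nu q)})$ iterates have $\|\k(\v^k)\|\in(2^j\eps,2^{j+1}\eps]$. Sum over $0\le j\le\log_2(\|\k(\v^0)\|/\eps)$ and use $\sum_{j\ge0}2^{-j/(\nu q)}\le4q$.
\end{proof}

Because $K$ does not depend on $q$, the order may grow with the accuracy.

\begin{corollary}\label{poly}
Assume (A1) and (A2), and let $q=\lceil\log_2(1/\eps)\rceil$. Then Algorithm \ref{algo} stops within $K\log((2+\|\k(\v^0)\|)/\eps)$ iterations. Each costs one evaluation of the gradients and Hessians, one matrix decomposition, $q$ back substitutions, $O(q^2pn^2)$ operations for the right-hand sides, and $O(\log 2K)$ trial steps.
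\end{corollary}

\begin{proof}
Apply Theorem \ref{upper} and the bound on $\tau_k$ in its proof, with $\eps^{-1/(\nu q)}\le2$.
\end{proof}

\begin{remark}
This gives a polynomial algorithm, in the arithmetic model, for every convex QCQP that has an optimal solution in a known ball. Scale the ball to the unit ball. Scale $f$ and the $g_i$ so that their values, gradients, and Hessians at $\0$ have norm at most $1/10$. For $\eta\in(0,1)$, consider
\[
\min\ \eta f(\x)+t\quad\text{s.t.}\quad \g(\x)+t\e\ge\0,\quad t\ge0,\quad 2-\|\x\|^2-t^2\ge0 .
\]
Start from $(\x,t)=(\0,1)$ and $\w=\e$, with $\nu=2$. All initial slacks lie in $[0.9,1.1]$, so by Remark \ref{slater} we may take $K$ polynomial in $p$ alone. A feasible point with residual $\eps$ has objective gap at most $\w^{\T}\s+3\|\k_d\|\le(p+5)\eps$. With $\eps=\eta^2/(p+5)$, the output satisfies $f(\x)\le f^*+\eta$ and $\g(\x)\ge-2\eta\e$, where $f^*$ is the optimal value.
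\end{remark}

For fixed $q$, the exponent improves if $\sigma$ approaches one and full steps are taken.

\begin{theorem}\label{short}
Assume (A1) and (A2). Let $\nu=2$, let $\v^0$ be central, and put $t_0=\mu_0$. For a suitable $K_1\le K$, use Taylor arcs of order $q$ with
\[
\theta_k=\frac{\min\{1,t_k\}^{1/(2q+2)}}{K_1},\qquad t_{k+1}=(1-\theta_k)t_k,\qquad
\sigma_k=\frac{t_{k+1}}{\mu_k},\qquad\tau_k=1.
\]
Then every arc lies entirely in $\N$, and $\|\k(\v^k)\|\le\eps$ after at most
$K\big(\log(2\|\k(\v^0)\|/\eps)+q\,\eps^{-1/(2q+2)}\big)$ iterations.
\end{theorem}

\begin{proof}
Let $c_1=\min\{1,\beta_1,\beta_2\}/8$. If $\w>\0$, $\k_p=\0$, and $\|\k(\v)-t\bar\e\|\le c_1t$ for some $t\in(0,t_0]$, then all $w_is_i$ lie in $[\frac78t,\frac98t]$ and $\v\in\N$. We show by induction that
\begin{equation}\label{invariant}
\|\k(\v^k)-t_k\bar\e\|\le c_1t_k,\qquad |\k(\v^k)-t_k\bar\e|_{\v^k}\le\theta_k.
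\end{equation}
This holds for $k=0$. In the induction step, $K$ does not depend on $K_1$.

By (\ref{invariant}), $\lambda\le K\theta_k$. If $K_1$ is large enough, Lemma \ref{errorBound} applies for all $\tau\in[0,1]$ and gives
\[
\|\r(\tau)\|\le K\tau\big(\sqrt{t_k}\,(K\theta_k)^{q+1}+t_k\theta_k^2\big)\le c_1\tau t_{k+1}.
\]
With $t(\tau)=(1-\tau)t_k+\tau t_{k+1}$, (\ref{error}) yields $\|\k(\v^k(\tau))-t(\tau)\bar\e\|\le c_1t(\tau)$. So the arc lies in $\N$, and the first inequality of (\ref{invariant}) persists.

From $\v^k$ to $\v^{k+1}$, the numbers $w_i$, $w_is_i$, and $\mu$ change by bounded factors. In both cases of (A2), $\H(\v^{k+1})\succeq\H(\v^k)/K$. Hence
\[
|\r(1)|_{\v^{k+1}}\le K|\r(1)|_{\v^k}\le K\theta_k^2\le\theta_k/2\le\theta_{k+1},
\]
which is the second inequality. Finally, $\|\k(\v^k)\|\le2\sqrt p\,t_k$, and we count the iterations that halve $t_k$ as in Theorem \ref{upper}.
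\end{proof}

\section{Four simple but hard problems}\label{sec:hard}

In this section, $c$ and $C$ are positive constants that may depend on the fixed parameters, but not on $\eps$ or on the iterate. We write $\theta=1-\sigma$.

\subsection{The exponents are sharp}

A step of length $\tau$ removes only the fraction $\tau$ of the existing residual. If the errors all have the same sign, they accumulate and force short steps.

\begin{lemma}\label{count}
Let $|y_k|\le\eta$ for $0\le k\le N$. Suppose that $\tau_k\ge0$ and $y_{k+1}\ge(1-\tau_k)y_k+\tau_k^{q+1}$ for $k<N$, and that $T=\sum_{k<N}\tau_k\ge T_0$, where $T_0\in(0,1]$. Then $N\ge\frac13T_0^2\,\eta^{-1/q}$.
\end{lemma}

\begin{proof}
H\"older's inequality and summation give
$T^{q+1}/N^q\le\sum_k\tau_k^{q+1}\le2\eta+\eta T\le3\eta T/T_0$.
Hence $N\ge T_0(T_0/(3\eta))^{1/q}$.
\end{proof}

The following theorem assumes no neighborhood and no step size rule.

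\begin{theorem}\label{lower}
Fix $q\ge1$, $\nu\in\{1,2\}$, and $M\ge8$. For every small $\eps$, there is a convex QCQP with $n=p=1$ and a central point $\v^0$ with $\|\k(\v^0)\|\le4\eps$ such that:
\begin{itemize}
\item[(i)] (A1) and (A2)(a) hold with $R$ independent of $\eps$, and so does (A2)(b) if $\nu=2$.
\item[(ii)] Let $\v^{k+1}=\v^k(\tau_k)$ be generated by arcs of order $q$ with arbitrary $\tau_k\in[0,1]$. Let $\sigma_k\in[0,\frac12]$ if $\nu=1$, and $\sigma_k\in[0,\frac18]$ if $\nu=2$. If all iterates satisfy $\|\k(\v^k)\|\le M\eps$, then $\|\k(\v^k)\|>\eps$ for all $k<c\,\eps^{-1/(\nu q)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\kappa>0$ be a small constant, chosen below in terms of $q$ and $M$, and let $\eps\le\kappa^4$. Put $\rho=\kappa^3$ if $\nu=1$ and $\rho=\eps$ if $\nu=2$, and put $\delta=\sqrt{\kappa\rho}$. The problem is
\[
\min\ \frac{\eps}{\rho}\Big(\frac{\kappa x^2}{2}-\delta x\Big)\quad\text{s.t.}\quad\rho-\frac{x^2}{2}\ge0.
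\]
Substitute $x=\delta\xi$, $w=\eps\omega/\rho$, and $s=\rho\varsigma$. Then $\k=(\eps\sqrt{\kappa/\rho}\,\hat k_d,\ \rho\hat k_p,\ \eps\hat k_c)$, where
\[
\hat k_d=(\omega+\kappa)\xi-1,\qquad \hat k_p=1-\kappa\xi^2/2-\varsigma,\qquad \hat k_c=\omega\varsigma.
\]
The arcs and the restart commute with this scaling. We start at the central point with $\omega=4$.

Consider a point with $\|\k\|\le M\eps$ and $\omega\ge2$, and with $k_p=0$ if $\nu=2$. It satisfies $|\hat k_d|,|\hat k_p|\le M\kappa$. For small $\kappa$ this gives $0<\xi<1$, $\varsigma\ge\frac34$, and $\omega\le2M$. In particular, $\|\k\|>\eps$. It also follows that $w\le\omega\le2M$ on $\N$. The inequality $0<s\le g(x)+M\eps$ bounds $x$ and $s$ there, so (i) holds.

As $\kappa\to0$, the points just considered approach the compact set
\[
\omega\xi=1,\qquad\varsigma=1,\qquad2\le\omega\le2M
\]
uniformly. On this set, with $\kappa=0$, the Jacobian of $\hat\k$ is invertible. The curve whose Taylor coefficients solve (\ref{dirs}) is then $(\xi/(1-\theta\tau),\ \omega(1-\theta\tau),\ 1)$. By continuity, the scaled directions satisfy
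\[
\d_1=(\xi\theta,-\omega\theta,0)+o(1),\qquad \d_j=(\xi\theta^j,0,0)+o(1)\quad(2\le j\le q),
\]
uniformly as $\kappa\to0$. The first two components of the scaled bilinear map are $\Delta\omega\,\Delta\xi'$ and $-\kappa\Delta\xi\,\Delta\xi'/2$. For the Taylor arc, (\ref{model}) therefore gives
\[
-\frac{\hat r^0_d}{\tau^{q+1}}=\theta^{q+1}+o(1),\qquad
-\frac{2\hat r^0_p}{\kappa\tau^{q+1}}\ge\xi^2\theta^{q+1}+o(1).
\]
For the ellipse, since $\chi\le2\tau$, it gives
\[
-\frac{\hat r^0_d}{\tau\chi}\ge\theta^2\Big(\theta-\frac12\Big)+o(1),\qquad
-\frac{2\hat r^0_p}{\kappa\tau\chi}\ge\xi^2\theta^2\Big(2\theta-\frac12\Big)+o(1).
\]
These estimates are uniform in $\tau\in(0,1]$, and $\tau\chi\ge\tau^3$. Fix $\kappa$ so small that $-\hat r^0_p\ge c\tau^{q+1}$ and, if $\nu=2$, also $-\hat r^0_d\ge c\tau^{q+1}$.

Let $N$ be the first index with $\omega_N<2$. If there is none, the residual never reaches $\eps$. For $k<N$ we have $\|\k(\v^k)\|>\eps$ and $|\omega_{k+1}-\omega_k|\le C\tau_k$, so $\sum_{k<N}\tau_k\ge2/C$. Apply Lemma \ref{count} to $y=-\hat k_p/c$ with $\eta=C\eps$ if $\nu=1$, and to $y=-\hat k_d/c$ with $\eta=C\sqrt\eps$ if $\nu=2$. This proves (ii).
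\end{proof}

\begin{remark}
Theorem \ref{lower} applies to Algorithm \ref{algo}, so the exponents of Theorem \ref{upper} are exact. It also applies to the three algorithms listed in \cite{yang24}, whose ranges of $\sigma_k$ we have used. The first needs $\Omega(\eps^{-1/2})$ iterations, and the other two need $\Omega(\eps^{-1/4})$. Those two test the merit function before the restart. This makes no difference here: they require $g>0$, and $\hat r^0_p\le0$, so the restart cannot increase the residual.
\end{remark}

\subsection{A fixed problem in two variables}

The preceding problem depends on $\eps$, and one might blame its scaling. The same separation occurs for the single problem
\begin{equation}\label{two}
\min\ \tfrac12x_1^2\quad\text{s.t.}\quad x_1-\tfrac12x_2^2\ge0,\quad x_2\ge0,
\end{equation}
which is convex, is strictly feasible, and has a unique solution.

\begin{theorem}\label{fixed}
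Fix $q$, $\nu$, $\gamma$, $\beta_1$, $\beta_2$, and $\sigma\in(0,\frac18]$. Start Algorithm \ref{algo} on (\ref{two}) at a fixed central point with $\mu_0$ sufficiently small. Then it takes $\Theta(\eps^{-1/(2\nu q)})$ iterations as $\eps\to0$.
\end{theorem}

\begin{proof}
The residual is
\[
\k=\big(x_1-w_1,\ \ w_1x_2-w_2,\ \ x_1-\tfrac12x_2^2-s_1,\ \ x_2-s_2,\ \ w_1s_1,\ \ w_2s_2\big).
\]
For each $t>0$ there is exactly one central point with $\mu=t$. It has $x_1=w_1=(3t/2)^{1/2}$ and $x_2=(2t/3)^{1/4}$.

Points with $(\w,\s)>\0$ and bounded residual form a bounded set. Indeed, $w_1\to\infty$ would force $s_1\to0$, then $x_2\to\infty$, and then $w_2s_2\to\infty$. A bound on $w_1$ bounds the other variables.

Call $\v\in\N$ \emph{balanced} if $|w_1s_1-w_2s_2|\le\zeta\mu$, where $\zeta\in(0,1)$. Divide $x_1,w_1,s_1$ by $\mu^{1/2}$, divide $x_2,s_2$ by $\mu^{1/4}$, and divide $w_2$ by $\mu^{3/4}$. This scaling commutes with the arcs and the restart, and divides the components of $\k$ by $\mu^{1/2},\mu^{3/4},\mu^{1/2},\mu^{1/4},\mu,\mu$. A scaled balanced point has residual $\bar\e+O(\zeta+\mu_0^{1/4})$.

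By compactness, scaled balanced points converge uniformly, as $\zeta,\mu_0\to0$, to the central point with $t=1$. The Jacobian is invertible there. So the $w_1$ and $x_2$ components of the scaled $\d_j$ converge to positive multiples of the Taylor coefficients of $(1-\theta\tau)^{1/2}$ and $(1-\theta\tau)^{1/4}$. These coefficients are negative for all $j\ge1$.

The second and third components of $\b$ are $\Delta w_1\Delta x_2'$ and $-\frac12\Delta x_2\Delta x_2'$. For the Taylor arc, all terms of (\ref{model}) therefore have the same sign in each of these components. For the ellipse, the limits of the scaled values of $r^0_2/(\tau\chi)$ and $-r^0_3/(\tau\chi)$ are at least positive multiples of
\[
\theta(2-a-b)/2-1/2\ \ge\ 3/64,
\]
with $(a,b)=(\frac12,\frac14)$ and $(a,b)=(\frac14,\frac14)$, respectively. Fix $\zeta$ small. For small $\mu_0$, every balanced point and every $\tau\in[0,1]$ then satisfy $r^0_1=r^0_4=0$ and
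\begin{equation}\label{signs}
c\tau^{q+1}\le\frac{r^0_2}{\mu^{3/4}}\le C\tau^{q+1},\qquad
c\tau^{q+1}\le\frac{-r^0_3}{\mu^{1/2}}\le C\tau^{q+1},\qquad
\|\r_c\|\le C\mu\tau^{q+1}.
\end{equation}

Put $h=1/(2\nu)$. By (\ref{restart}) and (\ref{signs}), $\|\r\|$ lies between two constant multiples of $\mu^{1-h}\tau^{q+1}$. An acceptable step has $\|\r\|\le2\|\k(\v)\|\le C\mu$, hence $\tau^{q+1}\le C\mu^h$. If $\mu_0$ is small enough, this gives $\tau\le\frac12$ and $\|\r_c\|\le\zeta\sigma\tau\mu/3$. Consequently $(1-\tau)\mu\le\mu(\tau)\le\mu$ and
\[
|w_1(\tau)s_1(\tau)-w_2(\tau)s_2(\tau)|\le(1-\tau)\zeta\mu+2\|\r_c\|\le\zeta\mu(\tau).
\]
So all iterates are balanced.

By Lemma \ref{accept}, every $\tau\le c\mu^{h/q}$ is acceptable. The upper bound follows as in Theorem \ref{upper}. For the lower bound, note that the algorithm cannot stop while $\mu>\eps$. Consider the iterates from the first with $\mu\le8\eps$ to the first with $\mu\le\eps$. The former has $\mu>4\eps$, so $\sum\tau_k\ge\frac34$ over this stretch. Let $y$ be minus the third component of $\k$ if $\nu=1$, and the second component if $\nu=2$, divided by $c\eps^{1-h}$. By (\ref{signs}), Lemma \ref{count} applies with $\eta=C\eps^h$.
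\end{proof}

On (\ref{two}), line search thus takes $\Theta(\eps^{-1/2})$ iterations, the ellipse takes $\Theta(\eps^{-1/4})$, and the ellipse with warm restart takes $\Theta(\eps^{-1/8})$. None of them converges linearly.

\subsection{Arbitrary search directions}

We now drop (\ref{dirs}) altogether. Call $\x$ \emph{$t$-stationary} if $\|\k(\x,\w,\s)\|\le t$ for some $(\w,\s)\ge\0$. This allows any update of the multipliers and slacks. For linear programming, the idea of counting the line segments of every path in a neighborhood appears in \cite{abgj18,adlnv22}.

\begin{theorem}\label{directions}
Let $q\ge1$, $M\ge18$, $\delta=\sqrt\eps$, and $\eta=M\delta\le1/10$. Consider
\begin{equation}\label{trust}
\min\ \sum_{j=1}^{q+1}\Big(\frac j2x_j^2-\delta x_j\Big)\quad\text{s.t.}\quad3\eps-\tfrac12\|\x\|^2\ge0.
\end{equation}
Let $\v^0$ be the central point with $w=3$, so that $\|\k(\v^0)\|\le9\eps$. Suppose that a continuous curve of $M\eps$-stationary points joins $\x^0$ to an $\eps$-stationary point. If the curve consists of $N$ pieces, each contained in an affine subspace of dimension $q$, then
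\[
N\ge\frac{(M\sqrt\eps)^{-1/(q+1)}}{40(q+4)}.
\]
\end{theorem}

\begin{proof}
Let $m=q+1$. An $M\eps$-stationary point with multiplier $w$ satisfies $|(j+w)x_j/\delta-1|\le\eta$ for all $j$. Hence $0<x_j\le1.1\delta/j$ and $\frac12\|\x\|^2\le1.21\pi^2\eps/12<\eps$.

Put $u=\delta/x_1-1$, which is continuous along the curve. The ratio $(1+u)/(1+w)$ lies between $1/(1+\eta)$ and $1/(1-\eta)$, and so does every $(j+u)/(j+w)$. Therefore
\begin{equation}\label{tube}
\Big|\frac{x_j}{\delta}-\frac1{j+u}\Big|\le\frac{3\eta}{j+u},\qquad j=1,\dots,m.
\end{equation}
At the start, $u=3$. At the end, $s\ge g(\x)-\eps\ge\eps$, so $w\le1$ and $u<2$. Thus some piece takes all values of $u$ in an interval $J\subset[2,3]$ of length $1/N$.

This piece lies in a hyperplane $\sum_{j=1}^ma_jx_j/\delta=a_0$ with $\max_{j\ge1}|a_j|=1$. Define a polynomial of degree at most $m$ by
\[
Q(u)=\Big(\sum_{j=1}^m\frac{a_j}{j+u}-a_0\Big)\prod_{j=1}^m(j+u).
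\]
By (\ref{tube}), $|Q|\le m\eta\,(m+3)!/6$ on $J$. If $|a_j|=1$, then
\[
|Q(-j)|=(j-1)!\,(m-j)!\ge(m-1)!/2^{m-1}.
\]
Chebyshev's extremal inequality states that a polynomial of degree at most $m$ that is bounded by one on $[-1,1]$ is bounded by $|T_m(t)|\le|2t|^m$ for $|t|\ge1$, where $T_m$ is the Chebyshev polynomial. It gives $|Q(-j)|\le(4(m+3)N)^m\max_J|Q|$. Combining these bounds,
\[
1\le\eta\,\frac{m^2(m+1)(m+2)(m+3)}{12}\,\big(8(m+3)N\big)^m\le\eta\,\big(40(m+3)N\big)^m.\qedhere
\]
\end{proof}

\begin{remark}
For $\nu=2$, problem (\ref{trust}) satisfies (A1) and (A2) uniformly in $\eps$, since $s\ge2\eps$ and $w\le9$ on $\N$. Theorem \ref{short} is therefore optimal among all methods that search a span of $q$ directions and keep the residual within a constant factor of its initial value along their path. In particular, every such polygonal path for (\ref{trust}) with $q=1$ has $\Omega(\eps^{-1/4})$ segments, while $O(\eps^{-1/6})$ parabolic arcs always suffice. An iteration bound polynomial in $\log(1/\eps)$ requires $q=\Omega(\log(1/\eps)/\log\log(1/\eps))$, so the order in Corollary \ref{poly} is nearly the smallest possible.
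\end{remark}

\begin{remark}
For the line of \cite{ettz96}, the error is $\tau^2\b_{11}$. If $\sigma\in[0,1]$, a bound $M\eps$ on the residual at both ends of a step thus gives the bound $3M\eps$ along the step. That method therefore needs $\Omega(\eps^{-1/4})$ iterations for every choice of centering parameters. With $\eps=4^{-\ell}$, this is exponential in the bit length $O(\ell)$ of a problem with two variables and one constraint.
\end{remark}

\subsection{A convex quartic problem}

Convex polynomials of degree three are quadratic, so degree four is the next case. The following construction repeatedly folds an interval, as does Nesterov's nonconvex Chebyshev--Rosenbrock function \cite{jarre13}. Geometrically decreasing weights let us do this with a convex function.

\begin{theorem}\label{quartic}
Fix $M\ge18$. For every small $\eps$, there is a problem with a convex quartic objective, bounded coefficients, $O(\log(1/\eps))$ variables, and one linear constraint, together with a central point with $\|\k(\v^0)\|\le18\eps$, such that the following holds. If a continuous curve of $M\eps$-stationary points joins $\x^0$ to an $\eps$-stationary point and consists of $N$ polynomial arcs of degree at most $q$, then $Nq\ge c\,\eps^{-1/54}$. Here $c$ depends only on $M$.
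\end{theorem}

\begin{proof}
Let $F(a,b)=(a^2+b^2)^2+250a^2+b^2-b(20a^2-8)$. Its second derivative in a direction $(u,u')$ is at least
\[
4b^2u^2+4a^2u'^2+500u^2-40bu^2-80auu'=(2b-10)^2u^2+(2au'-20u)^2,
\]
so $F$ is convex. Its partial derivatives are
\[
F_a=a(4a^2+4b^2-40b+500),\qquad F_b=b(4a^2+4b^2+2)-20a^2+8,
\]
and $F_a$ has the sign of $a$. Let $\delta=(8\eps)^{1/4}$, and let $m$ be the largest integer with $M\delta\le4\cdot10^{-4m}$. With $\y=\x/\delta=(y_0,\dots,y_m)$, the problem is
\[
\min\ \delta^4\Big(y_0+\sum_{j=1}^m10^{-4j}F(y_{j-1},y_j)\Big)\quad\text{s.t.}\quad x_0+\delta\ge0.
\]

At an $M\eps$-stationary point,
\[
|F_b(y_{j-1},y_j)+10^{-4}F_a(y_j,y_{j+1})|\le\tfrac12,\qquad j=1,\dots,m,
\]
where the second term is absent for $j=m$. That term has the sign of $y_j$, so $|y_j|(4y_{j-1}^2+2)\le20y_{j-1}^2+8.5$. Hence $|y_j|\le5$ for all $j\ge1$. The second term is then at most $0.45$ in absolute value, so $|F_b(y_{j-1},y_j)|\le1$. Consequently
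\begin{equation}\label{fold}
y_{j-1}=0\ \Rightarrow\ y_j<-1,\qquad\quad |y_{j-1}|=1\ \Rightarrow\ y_j>1.
\end{equation}

To obtain $\v^0$, fix $y_0=1$ and minimize over the other variables. This gives a central point with $s=2\delta$ and $w=\delta^3(1+10^{-4}F_a(1,y_1))\le1.1\delta^3$, so $\|\k(\v^0)\|\le18\eps$. An $\eps$-stationary point has $y_0<0$, because otherwise $w\ge\delta^3/2$, $s\ge\delta/2$, and $ws>\eps$.

Along the curve, $y_0$ thus takes the value $1$ and then the value $0$. By (\ref{fold}), $y_1$ passes from above $1$ to below $-1$. If $y_{j-1}$ makes $\ell$ such passages in alternating directions, then $|y_{j-1}|$ takes the values $1,0,1,\dots,0,1$ at $2\ell+1$ successive times. By (\ref{fold}), $y_j$ then makes $2\ell$ passages. So $y_m$ makes $2^{m-1}$ passages. On each arc, $y_m$ has at most $q$ monotone pieces, hence $Nq\ge2^{m-1}$. The claim follows from the choice of $m$, since $\log2/(16\log10)>1/54$.
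\end{proof}

\section{Conclusions}\label{sec:concl}

We determined the worst-case dependence on the accuracy of residual-based line-search and arc-search algorithms, for convex QCQPs and, with the warm restart, for smooth problems whose Lagrangian has a uniformly positive definite Hessian. The results justify the three design choices of \cite{yang24}. The ellipse halves the exponent of line search. On convex QCQPs, the warm restart halves it again. When the Hessian is uniformly positive definite, the same exponents are attained without third derivatives. No fixed number of directions makes the framework polynomial, but logarithmically many back substitutions per decomposition do. Nonlinear equality constraints and indefinite Hessians remain open.

\end{document}
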